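# Rounding Cycle Cut Points Within 4/3: Two Classes Beyond Half-Integrality

Claude

*Autonomous unpublished manuscript*

## Abstract

The four-thirds conjecture asserts that the subtour relaxation of the metric Traveling Salesman Problem (TSP) has integrality gap 4/3. The classical examples that approach this ratio are *cycle cut points*: solutions in which every tight set of two or more vertices splits into two tight sets. Jin, Klein, and Williamson proved the 4/3 bound for half-integral cycle cut points, and asked whether half-integrality is needed.

We prove the bound, with no assumption on denominators, for two classes of cycle cut points. The first consists of the points with no *branching triangle*, a certain kind of 3-cycle in the cactus of minimum cuts. The second consists of the points with no cut of value strictly between 2 and 3. The constant is best possible in both classes. For an arbitrary cycle cut point, we obtain the factor 4/3 on all edges outside one semicut of each branching triangle. We also obtain it on all edges if a 2-edge-connected multigraph is accepted in place of a tour. The 4/3 bound for tours at arbitrary cycle cut points remains open.

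## 1 Introduction

An instance of the metric *traveling salesman problem* consists of a set $V$ of $n\ge3$ vertices and symmetric costs $c\ge 0$ that obey the triangle inequality. The goal is a cheapest hamiltonian cycle. The standard lower bound is the minimum of $c^Tx$ over the *subtour polytope*

$$x\ge0,\qquad x(\delta(v))=2\quad(v\in V),\qquad x(\delta(S))\ge2\quad(\emptyset\ne S\subsetneq V). \tag{1}$$

Given a solution $x$ of (1), let $G_x$ be the graph formed by the edges with $x_e>0$. For disjoint vertex sets $A$ and $B$, we write $e(A,B)$ for the edges of $G_x$ between them, and $x(A,B)$ for their total value. We put $\overline S=V\setminus S$ and $\delta(S)=e(S,\overline S)$.

An *Eulerian tour* is a multiset $W$ of edges of $G_x$ that connects $V$ and has even degree at each vertex. It can be shortcut to a hamiltonian cycle at no extra cost. We say that $x$ *rounds within* $\rho$ if there is a random Eulerian tour whose multiplicities satisfy $E[W_e]\le\rho x_e$ for all $e$. If an optimal solution rounds within $\rho$, the instance has integrality ratio at most $\rho$.

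Wolsey [16] showed that the integrality gap is at most 3/2, and Karlin, Klein, and Oveis Gharan [13] were the first to lower this bound, by a very small constant. The gap is conjectured to be 4/3; see [8]. The conjectured bound is known for several families of half-integral points, including triangle points [2] and points with short trail decompositions [17].

The structure we use was developed for a different purpose, the separation of comb inequalities. A set $S$ is *tight* if $x(\delta(S))=2$. A *domino* is a pair $(A,B)$ of disjoint tight sets whose union is tight, and $e(A,B)$ is its *semicut*. Applegate, Bixby, Chvátal, and Cook [1] and Fleischer and Tardos [7] look for maximally violated combs by studying the parity with which cycles meet semicuts. In [7], the semicuts are grouped into *clusters*, which correspond to the cycles in the cactus of minimum cuts [4]. Comb separation is now known to be NP-hard [6]. Here we use the parity of semicuts to construct tours.

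We call $x$ a *cycle cut point* if every tight set of at least two vertices is the union of a domino. The classical 4/3 example is such a point. It consists of two triangles with edges of value 1/2, joined by three long paths with edges of value 1. Jin, Klein, and Williamson [11] proved that half-integral cycle cut points round within 4/3, and later analyzed the maximum entropy algorithm on the same points [12]. They ask in [11] whether the 4/3 bound extends to points that are not half-integral. Their proof tracks the patterns that a tour can form on the four half-edges leaving a tight set. In general, a tight set can have arbitrarily many leaving edges.

Two sets $A$ and $B$ *cross* if the four *corners* $A\cap B$, $A\setminus B$, $B\setminus A$, and $\overline{A\cup B}$ are nonempty. A *triangle* of $x$ is a partition of $V$ into three tight sets, none of which is crossed by a tight set. In the language of [7], it is a cluster with exactly three semicuts. A *1-path* is the vertex set of a path whose edges all have value 1; a single vertex counts. A triangle is *branching* if none of its three parts is a 1-path.

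**Theorem 1.1** *Let $x$ be a cycle cut point. We can select at most one semicut from each branching triangle, and sample an Eulerian tour $W$, so that $E[W_e]\le\frac43x_e$ outside the selected semicuts and $E[W_e]\le2x_e$ inside them. In particular, a cycle cut point with no branching triangle rounds within 4/3.*

**Theorem 1.2** *A cycle cut point with no cut of value strictly between 2 and 3 rounds within 4/3.*

For rational $x$, both tours can be sampled in expected polynomial time. The classical example belongs to both classes, so the constant cannot be lowered. The first class contains vertices of (1) whose denominators are exponential in $n$. Every cut of a half-integral point has integer value, so Theorem 1.2 contains the theorem of [11]. We derive it from a more general statement, Theorem 5.1.

These results do not fully answer the question of [11]. We can, however, drop the extra hypotheses if we ask only for 2-edge-connectivity. For this problem, Carr and Ravi [3] proved the 4/3 bound at half-integral points and conjectured it in general.

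**Theorem 1.3** *For every cycle cut point $x$, there is a random 2-edge-connected spanning multigraph $W$ with $E[W_e]\le\frac43x_e$ for all $e$.*

Section 2 outlines the approach, and Section 3 collects the structure we need. Sections 4 and 5 prove Theorems 1.1 and 1.2. Section 6 proves Theorem 1.3.

## 2 Outline of the Approach

A cycle cut point can be taken apart by splitting tight sets along semicuts, each of value 1. A multigraph that contains an edge from each of these semicuts is connected. We choose the edges from the top down. When we reach a semicut, the edges already chosen determine the parity it must have. Odd parity costs one edge and even parity costs two. To use 4/3 edges on average, we want each semicut to be odd with probability 2/3.

Combs explain why we cannot ask for more. The semicuts of the teeth of a maximally violated comb partition a cut [7], and an Eulerian tour crosses a cut an even number of times. If there are three teeth, at most two of their semicuts can be odd.

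The difficulty is that an edge chosen between $A$ and $B$ affects later parities inside both sets. An edge that suits $A$ may not suit $B$, and edges of small value must be used rarely. We deal with this in two stages, shown in Figure 1.

```
Split V recursively along semicuts.
From the top down, sample one or two candidate edges in each semicut.
Choose a random even subgraph of the candidates.
Double an edge of each semicut that is left empty.
```
*Figure 1: Outline of the rounding*

In Section 4, each candidate belongs to the even subgraph with probability 2/3. Two candidates that lie in a cut of three edges are then never both omitted. This device is due to Mömke and Svensson [14]. Our contribution is a sampling rule that preserves the values $x_e$, leaves no bridge, and supplies these cuts.

In Section 5, we obtain three even subgraphs from a labeling by $\mathbb Z_2^2$, as in the theory of nowhere-zero 4-flows [10]. The labels must have nonzero sum on each semicut, although single edges may have label zero. The top-down order and the target probability 2/3 appear already in [11].

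## 3 About Sides and Rings

In this section, we describe how the edges leaving a tight set are divided, and how to organize the tight sets. We use two standard facts; see [4, 7].

- If two tight sets $A$ and $B$ cross, all four corners are tight. No edge joins $A\cap B$ to $\overline{A\cup B}$, and no edge joins $A\setminus B$ to $B\setminus A$.
- Disjoint tight sets satisfy $x(\delta(A\cup B))=4-2x(A,B)$. Hence a domino $(A,B)$ with union $S$ has $x(A,B)=x(A,\overline S)=x(B,\overline S)=1$.

### 3.1 The Sides of a Tight Set

If $(A,B)$ is a domino with union $S$, we call $e(A,\overline S)$ and $e(B,\overline S)$ the *sides* of $S$.

**Lemma 3.1** *The sides of $S$ do not depend on the choice of domino.*

**Proof:** Let $(A,B)$ and $(A',B')$ be different splits of $S$ into a domino. Suppose first that one of the four intersections is empty, say $A\cap B'=\emptyset$. Then $A\subsetneq A'$, and $A'$ crosses $B$. So no edge joins $A'\cap B=A'\setminus A$ to $\overline S$, and the sides agree.

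Otherwise, each of $A$ and $B$ crosses each of $A'$ and $B'$. Then none of the four intersections has an edge to $\overline S$, which is impossible. ■

For example, the sides of a 1-path with two distinct ends are the sets of edges that leave it at these ends.

Let $F$ be an edge set of value 1. A random edge $g\in F$ is *fair in* $F$ if $\Pr(g=e)=x_e$ for each $e\in F$.

Suppose $C$ is a tight set of a cycle cut point, and $\delta(C)$ is partitioned into sets $F$ and $F'$ of value 1. Given $g\in F$, we choose its *reflection in* $C$ from the edges of $F'$ that lie in the side of $C$ not containing $g$, with probability proportional to $x$. If $C$ is a single vertex, we choose from all of $F'$.

**Lemma 3.2** *If $g$ is fair in $F$, its reflection $g'$ is well defined and fair in $F'$. If $|C|\ge2$, each side of $C$ contains exactly one of $g$ and $g'$, and this edge is fair in that side.*

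**Proof:** The case $|C|=1$ is immediate. Otherwise, let $\Sigma_1$ and $\Sigma_2$ be the sides. Since $F$, $F'$, $\Sigma_1$, and $\Sigma_2$ all have value 1,
$$x(F\cap\Sigma_1)=x(F'\cap\Sigma_2),\qquad x(F\cap\Sigma_2)=x(F'\cap\Sigma_1).$$
Thus we draw from $F'\cap\Sigma_i$ with probability $x(F'\cap\Sigma_i)$, and $g'$ is fair. It follows that each $e\in\delta(C)$ is one of $g,g'$ with probability $x_e$, which gives the second claim. ■

### 3.2 Two Hierarchies

A *ring* is a cyclically ordered partition of $V$ into at least three tight sets, called *sections*, in which consecutive sections are joined by value 1. There are no edges between other pairs of sections, and every proper union of consecutive sections is tight.

**Lemma 3.3** *If a section $C$ of a ring is crossed by a tight set, then $C$ can be split in two to give a longer ring.*

**Proof:** Let $U$ cross $C$. Then $(U\setminus C,\overline{U\cup C})$ is a domino with union $\overline C$. Its sides are the edges leaving $C$ from $C\cap U$ and those leaving $C$ from $C\setminus U$.

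Another domino with union $\overline C$ consists of one neighbor of $C$ and the union of the remaining sections. Its sides are the two semicuts of the ring at $C$. By Lemma 3.1, $C\cap U$ is joined by value 1 to one neighbor, and $C\setminus U$ to the other. These two sets form a domino, so they can replace $C$. ■

Let $x$ be a fractional cycle cut point. We build its *ring hierarchy* as follows. Choose a maximal 1-path $C_0$, and let $T=\overline{C_0}$ be the top member. Since $x$ is fractional, $|T|\ge2$. A member that is a 1-path is a *leaf*. For any other member $S$, choose a ring $(\overline S,C_1,\dots,C_m)$ with $m$ as large as possible, and make $C_1,\dots,C_m$ the children of $S$. Such a ring exists because $S$ is the union of a domino. If $m=2$ and some child is a 1-path, we number the children so that $C_2$ is one.

**Corollary 3.4** *If $S\ne T$ has exactly two children and neither is a 1-path, then $(\overline S,C_1,C_2)$ is a branching triangle.*

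**Proof:** By Lemma 3.3, no child in the hierarchy is crossed by a tight set. This applies to $C_1$, $C_2$, and $S$, and hence also to $\overline S$. The set $\overline S$ properly contains $C_0$, so it is not a 1-path. ■

A *binary hierarchy* starts from $V\setminus\{v_0\}$, for some vertex $v_0$. It splits each member of at least two vertices into children $A$ and $B$ with $x(A,B)=1$. Every cycle cut point has one. We use the converse only to check examples.

**Lemma 3.5** *If $x\ge0$ satisfies the degree constraints and has a binary hierarchy, then it is a cycle cut point. Each of its triangles consists of the two children and the complement of some member.*

**Proof:** The sets $e(A,B)$ have total value $n-2$, so they contain all edges of $G_x-v_0$. One fair edge from each gives a random spanning tree of $V\setminus\{v_0\}$ with marginals $x$. Hence the edges inside a nonempty $U\subseteq V\setminus\{v_0\}$ have value at most $|U|-1$, with equality for members. So (1) holds and the members are tight.

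If $U$ is not a member, it crosses a child of the smallest member containing it. Thus every tight set is crossed by a tight set, is a member, or is the complement of a member. In each case it is a single vertex or the union of a domino. Finally, in a triangle, the two parts that avoid $v_0$ and their union are uncrossed, so all three are members. ■

## 4 Rounding Along Rings

In this section, we prove Theorem 1.1. If $x$ is integral there is nothing to prove, so we fix a ring hierarchy.

We give each member with at least two vertices a pair of *guides*: one random edge from each of its sides, fair in that side. For $T$, choose a fair edge in one side and reflect it in $C_0$ to get an edge in the other.

Now let $S$ have children $C_1,\dots,C_m$ and guides $\ell\in e(\overline S,C_1)$ and $r\in e(C_m,\overline S)$. Write $M_i=e(C_i,C_{i+1})$ and $g_0=\ell$.

- For $i=1,\dots,m-1$, let $g_i\in M_i$ be the reflection of $g_{i-1}$ in $C_i$. The guides of $C_i$ are $g_{i-1}$ and $g_i$.
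- Let $h\in M_{m-1}$ be the reflection of $r$ in $C_m$. The guides of $C_m$ are $r$ and $h$.

By Lemma 3.2, the new edges are fair in their semicuts, and the new guides are fair in their sides.

We collect these edges in a multigraph $H$, from the top down. An edge that is chosen twice gives two parallel edges. We start with the guides of $T$ and the edges of the leaf paths and of $C_0$. At each $S$ we add $g_1,\dots,g_{m-1}$ and $h$, with one exception.

Suppose $m=2$ and $C_2$ is a 1-path, and let $v$ be the end of $C_2$ met by $h$. If $v$ already meets an edge of $H$ in $\delta(C_2)$, possibly $g_1$, then we call $h$ *idle* and leave it out. This always happens when $|C_2|=1$.

If $C_2$ is such a path and $h$ is not idle, then all other edges of $H$ in $\delta(C_2)$ meet the other end $u$ of the path. We split $u$ into two vertices joined by a new edge $k$. One of them receives $g_1$ and the path edge at $u$. The other receives the remaining edges, among them $r$. Let $H^*$ be the result of making all these splits in $H$.

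**Lemma 4.1** *The graph $H^*$ has no bridge.*

**Proof:** By induction from the leaves, each member induces a connected subgraph of $H$. The guides of a member that is not a leaf belong to $H$. So, by induction from the top, the complement of each member is also connected: the children before $C_i$ are attached to $\overline S$ through $\ell$, and those after it through $r$.

An edge of $H$ in $M_i$ therefore lies on a cycle that goes once around the ring of $S$. The two guides of $T$ lie on a cycle through $T$ and $C_0$. If a leaf or $C_0$ has two distinct ends, then each end has an edge of $H$ to the complement, so the path edges lie on a cycle too. Hence $H$ has no bridge.

A bridge remains a bridge when other edges are contracted. So it suffices to check each new edge $k$ when only its own vertex is split. It then lies on a cycle through $g_1$, $C_1$, $\ell$, $\overline S$, and $r$. ■

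Call a member *exceptional* if it satisfies the hypotheses of Corollary 3.4. Different exceptional members give different branching triangles. The semicut that we select from such a triangle is $M_1$.

**Lemma 4.2** *If $S$ is neither a leaf nor exceptional, and $h$ is not idle, then $g_{m-1}$ and $h$ belong to a cut of $H^*$ with exactly three edges.*

**Proof:** The only edges of $H$ between children of $S$ are those chosen at $S$. If $m\ge3$, the cut around $C_2\cup\dots\cup C_{m-1}$ is $\{g_1,g_{m-1},h\}$. If $m=2$ and $S=T$, the cut around $C_1$ is $\{\ell,g_1,h\}$. In the remaining case, $m=2$ and $C_2$ is a 1-path. Take the vertices of this path, with $u$ represented by the copy that meets $g_1$. The cut around them is $\{k,g_1,h\}$. ■

The next lemma is well known, and underlies [14]. An *even subgraph* is an edge set with even degree at every vertex.

**Lemma 4.3** *A multigraph with no bridge has a random even subgraph $J$ that contains each edge with probability 2/3. With probability 1, $J$ omits exactly one edge of every cut of three edges.*

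**Proof:** By a theorem of Edmonds and Johnson ([5]; see [15, Chapter 29]), the convex hull of the even subgraphs consists of the vectors $0\le y\le1$ such that
$$\sum_{e\in K}(1-y_e)+\sum_{e\in D\setminus K}y_e\ge1$$
for every cut $D$ and every $K\subseteq D$ of odd size. Put $y_e=2/3$ for all $e$. If $|D|\ge3$, the inequality holds because each term is at least 1/3. If $|D|=2$, the terms are 1/3 and 2/3.

An even subgraph omits at least one edge of a cut of three edges, and $J$ omits one in expectation. ■

**Proof of Theorem 1.1:** Sample $H$, and apply Lemma 4.3 to $H^*$. Contracting the edges $k$ turns $J$ into an even subgraph of $H$. We start $W$ with this subgraph and add doubled edges by three rules.

(i) If $J$ omits a path edge, a guide of $T$, or an edge $g_i$ with $1\le i<m-1$, add two copies of that edge.

(ii) If $h$ is idle and $J$ omits $g_1$, add two copies of $h$.

(iii) If $h$ is not idle and $J$ omits both $g_{m-1}$ and $h$, add two copies of one of them, chosen by a fair coin.

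All degrees remain even. Also, $W$ contains the path edges, an edge of $\delta(T)$, and an edge of every $M_i$. So $W$ is an Eulerian tour.

Now condition on all sampled edges, including the idle ones. An edge covered by rule (i) is used $\frac23+2\cdot\frac13=\frac43$ times in expectation. Under rule (ii), each of $g_1$ and $h$ is used $\frac23$ times. By Lemmas 4.2 and 4.3, rule (iii) adds edges only at exceptional members. Thus $g_{m-1}$ and $h$ are each used $\frac23$ times at every other member. At an exceptional member, rule (iii) applies with probability at most $\frac13$, so each is used at most once in expectation.

These bounds do not depend on which edges were sampled. Since the sampled edges are fair, the stated bounds on $E[W_e]$ follow. ■

The tight sets can be listed in polynomial time, and the distribution in Lemma 4.3 can be computed in polynomial time [9]. So $W$ can be sampled in expected polynomial time.

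The class covered by the theorem is far from half-integral.

**Proposition 4.4** *For each $t\ge4$, the subtour polytope on $4t$ vertices has a vertex that is a cycle cut point, has no branching triangle, and has a coordinate equal to $1/(2^t+1)$.*

**Proof:** For $i=1,\dots,t$, let $U_i=\{a_i,a_i',b_i,b_i'\}$ and $\gamma_i=2^{i-1}/(2^t+1)$. Inside $U_i$, put
$$x(a_ia_i')=x(b_ib_i')=1,\qquad x(a_ib_i)=1-\gamma_i,\qquad x(a_i'b_i')=\gamma_i.$$
Join $U_i$ to the next set by
$$x(a_ia'_{i+1})=x(b_ia'_{i+1})=\gamma_i,\qquad x(a_i'b'_{i+1})=1-2\gamma_i,$$
where $a'_{t+1}=b_1'$ and $b'_{t+1}=a_1'$. The degree constraints hold because
$$\gamma_{i+1}=2\gamma_i\quad(i<t),\qquad 1-\gamma_1=2\gamma_t. \tag{2}$$

To get a binary hierarchy, take $v_0=a_1$ and split off $\{a_1'\}$, $\{b_1,b_1'\}$, $U_2,\dots,U_{t-1}$ in turn. Then split each remaining $U_i$ into its two 1-paths, and each 1-path into its vertices. By Lemma 3.5, $x$ is a cycle cut point. Moreover, a triangle either has a 1-path as a part, or divides the ring $U_1,\dots,U_t$ into three arcs. The latter is impossible: one arc would have between 2 and $t-2$ sections, and would be crossed.

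Finally, consider any solution of (1) that is supported on $G_x$ and keeps the tight sets of $x$ tight. Let $\gamma_i$ now denote its value on $a_i'b_i'$. The tight sets and the degrees of $a_i$ and $b_i$ force all the displayed formulas for $x$. The degrees of the $b_i'$ then force (2), which has a unique solution. So $x$ is a vertex. ■

The cut in Lemma 4.2 cannot be dispensed with. Consider the prism, in which two 3-cycles are joined by three rungs. Any $J$ as in Lemma 4.3 has degree two everywhere and omits exactly one rung. It then omits both edges between the other two rungs. So each of these three pairs of edges is omitted with probability 1/3.

## 5 Rounding With Three Tours

In this section, we allow branching triangles and restrict the values of certain cuts instead. Fix a binary hierarchy. For a member $S$ with children $A$ and $B$, write
$$L=e(A,\overline S),\qquad R=e(B,\overline S),\qquad M=e(A,B).$$

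If $|A|\ge2$, name its children $A'$ and $A''$ so that $\alpha=x(A',\overline S)\le\frac12$. Put
$$L^\circ=e(A',\overline S),\qquad P=e(A'',B).$$
The side of $A$ at $A''$ is $(L\setminus L^\circ)\cup P$. It has value 1, so $x(P)=x(L^\circ)=\alpha$. If $|A|=1$, put $A'=A$, $L^\circ=P=\emptyset$, and $\alpha=0$. Define $B'$, $R^\circ$, $Q$, and $\beta$ from $B$ in the same way.

Let $w=x(P\cap Q)$, $\tau=x(P\cup Q)$, and $N=M\setminus(P\cup Q)=e(A',B')$. Then
$$x(\delta(A'\cup B'))=4-2x(N)=2+2\tau. \tag{3}$$
We call $S$ *skew* if $w>0$ and $\tau<\frac12$.

**Theorem 5.1** *Let $x$ be a cycle cut point with a binary hierarchy in which $\tau\le\frac14$ for every non-singleton member that equals or lies inside a skew member. Then $x$ rounds within 4/3.*

By (3), a skew member gives a cut of value strictly between 2 and 3. So Theorem 1.2 follows from Theorem 5.1. The proof starts with a rule for choosing two candidates in $M$, possibly equal.

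**Lemma 5.2** *Let $X$ and $Y$ be events with probabilities $2\alpha$ and $2\beta$, and suppose $\Pr(X\cap Y)\ge2w$. We can pick two edges of $M$ so that each $e\in M$ is picked $2x_e$ times in expectation, and so that the following holds. Exactly one pick is in $P$ when $X$ occurs, and none otherwise. The same is true of $Q$ and $Y$.*

**Proof:** Pick one edge from each of the two classes in the table, with probability proportional to $x$.

| Event | Classes |
|---|---|
| a part of $X\cap Y$ of probability $2w$ | $P\cap Q$ and $N$ |
| the rest of $X\cap Y$ | $P\setminus Q$ and $Q\setminus P$ |
| $X\setminus Y$ | $P\setminus Q$ and $N$ |
| $Y\setminus X$ | $Q\setminus P$ and $N$ |
| neither $X$ nor $Y$ | $N$ and $N$ |

The classes $P\cap Q$, $P\setminus Q$, and $Q\setminus P$ are used $2w$, $2\alpha-2w$, and $2\beta-2w$ times in expectation. In each case this is twice the value of the class. There are always two picks, so the same holds for $N$. ■

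If $S$ is not skew, the condition on $X\cap Y$ holds automatically. This is clear when $w=0$. When $\tau\ge\frac12$, we have
$$\Pr(X\cap Y)\ge2\alpha+2\beta-1=2w+2\tau-1\ge2w.$$

We now build $W$ from the top down. Call a member $S$ *ready* if $W$ has been chosen on $\delta(S)$ and satisfies three conditions:

- $W(\delta(S))$ is always even;
- $E[W_e]\le\frac43x_e$ for $e\in\delta(S)$;
- if $|S|\ge2$, then $W(L)$ is odd with probability at least $\frac23$.

Let $\mathcal U$ be the family of non-singleton members that neither equal nor lie inside a skew member. It is closed under taking parents.

**Lemma 5.3** *We can choose $W$ on $\delta(v_0)$ and on the semicuts $M$ of the members of $\mathcal U$ so that $W$ meets each of these edge sets and $E[W_e]=\frac43x_e$ on them. Moreover, the top member and all children of members of $\mathcal U$ are ready.*

**Proof:** We first pick edges and give each pick a label in $\mathbb Z_2^2$. For an edge set $F$, let $\phi(F)$ be the sum of the labels of the picks in $F$. We maintain the following for each member $S$ that we reach:

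(a) each $e\in\delta(S)$ is picked $2x_e$ times in expectation;

(b) $\phi(\delta(S))=0$;

(c) if $|S|\ge2$, the common value $\phi(L)=\phi(R)$ is nonzero.

To start, fix a nonzero label $a$. Take a fair edge in each side of the top member, and pick it twice, with labels $a$ and $0$.

Consider $S\in\mathcal U$, and let $a=\phi(L)$. By (a), the probability that $L^\circ$ contains a pick is at most $2\alpha\le1$. Using extra randomness, enlarge this event to an event $X$ of probability exactly $2\alpha$. Define $Y$ from $R^\circ$ likewise. Pick two edges of $M$ by Lemma 5.2, and label them $z$ and $a+z$. For any $z$, both children satisfy (a) and (b).

For (c) at $A$, we need $\phi((L\setminus L^\circ)\cup P)\ne0$. If $X$ does not occur, there are no picks in $L^\circ$ or $P$, and this sum equals $a$. If $X$ occurs, exactly one new pick is in $P$, so exactly one value of $z$ makes the sum zero. In the same way, $B$ excludes at most one value. There are four values, and we choose one that is not excluded.

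Once all picks are labeled, choose one of the three nonzero linear maps $\chi:\mathbb Z_2^2\to\mathbb Z_2$ uniformly at random. Put a pick in $W$ if $\chi$ maps its label to 1. Suppose that neither of the two picks with labels $z$ and $a+z$ is used. Then both labels lie in the kernel of $\chi$, which has two elements, so one label is zero. In this case, add two copies of the pick with label zero.

A pick with nonzero label is used once for each of two maps. A pick with label zero is used twice for one map. Thus every pick is used $\frac23$ times in expectation, and $E[W_e]=\frac43x_e$. Finally, $W(F)\equiv\chi(\phi(F))\pmod 2$ for every $F$. So (b) and (c) give the parity conditions for readiness. ■

The remaining members are handled without labels.

**Lemma 5.4** *If $S$ is ready and $\tau\le\frac14$, we can add one or two edges of $M$ to $W$ so that both children are ready.*

**Proof:** Let $s\ge\frac23$ be the probability that $W(L)$ is odd. Always add an edge of $N$, with probability proportional to $x$. If $W(L)$ is even, add a second edge. It equals $e\in P\cup Q$ with probability $4x_e$, and with the remaining probability $1-4\tau$ it is drawn from $N$ as before. Now $W(M)\equiv W(L)\equiv W(R)\pmod2$, so the cuts of both children are even.

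An edge $e\in P\cup Q$ is used $4(1-s)x_e\le\frac43x_e$ times in expectation. The expected number of edges from $N$ is
$$1+(1-s)(1-4\tau)\le\tfrac43(1-\tau)=\tfrac43x(N).$$

It remains to check the sides of the children. The sum $W(L)+W(P)$ is odd with probability $s+4\alpha(1-s)$. Since $4\alpha\le1$, this is at least $\frac23+\frac43\alpha$. The sum equals $W((L\setminus L^\circ)\cup P)$ unless $W$ meets $L^\circ$, which has probability at most $\frac43\alpha$. So the sides of $A$ are odd with probability at least $\frac23$. The argument for $B$ is the same. ■

**Proof of Theorem 5.1:** Apply Lemma 5.3, and then apply Lemma 5.4 to the other non-singleton members from the top down. The resulting $W$ meets $\delta(v_0)$ and every $M$, so it is connected. All members are ready, so all degrees are even and $E[W_e]\le\frac43x_e$ for all $e$. ■

To carry out Lemma 5.3 in polynomial time, we store the distribution of the labeled picks as a list of weighted outcomes. Forming the events in the table splits a constant number of outcomes. Within a class, only the expected number of picks of each edge matters. So we can fill the quota $2x_e$ of one edge after another, splitting at most one outcome per edge. The list has length linear in the number of edges of $G_x$, and its weights are multiples of $1/D$, where $D$ is a common denominator of $x$. The rule in Lemma 5.4 needs only the current outcome.

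Theorem 5.1 also covers vertices of (1) that are not half-integral and do have a branching triangle. For an example, take $U_i=\{a_i,a_i',b_i,b_i'\}$ with indices modulo 3, and assign

- value 1 to $a_ia_i'$ and $b_ib_i'$;
- value 1/2 to $a_ib_i$, $a_i'b_i'$, and $a_i'a_{i+1}$;
- value 1/4 to $b_ib_{i+1}$ and $b_i'b_{i+1}'$.

Use the same binary hierarchy as in Proposition 4.4. Every non-singleton member has a singleton child or has $\tau\ge\frac12$, so none is skew. The sides of $U_i$ differ from its semicuts in the ring $(U_1,U_2,U_3)$, so this ring is a branching triangle by Lemmas 3.1 and 3.3.

To see that the point is a vertex, note that its tight constraints force $x(a_{i+1}b_{i+1})=1-x(a_ib_i)$. These three values must then be 1/2, and the tight sets and degrees determine the rest.

## 6 Extension: 2-Edge-Connected Multigraphs

At a skew member, the proof of Lemma 5.3 can fail because both children need an edge of $P\cap Q$, but in different outcomes. If we ask only for 2-edge-connectivity, we can let one child lose in some outcomes and gain the same amount in others. We keep the notation of Section 5.

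**Proof of Theorem 1.3:** We add at least one edge from every $M$, so each member will induce a connected subgraph of $W$. A *bypass* of a non-singleton member $S$ is a pair of edges $\ell\in L$ and $r\in R$ of $W$ whose outer ends are connected in the final graph $W-S$. We add one edge of $M$ if a bypass has been recorded for $S$, and two edges otherwise. In either case, the new edges will lie on a cycle.

We maintain that $E[W_e]\le\frac43x_e$ on $\delta(S)$, and that a bypass of $S$ is recorded with probability at least $\frac23$. For the top member, we take a fair edge from each side. These two edges meet at $v_0$, so they form a bypass and lie on a cycle.

Consider a member $S$. Discard its record at random so that a bypass is recorded with probability exactly $\frac23$. Conditional on this event, $\Pr(\ell\in L^\circ)\le2\alpha$ and $\Pr(r\in R^\circ)\le2\beta$. In the conditional space, enlarge these two events to events $X$ and $Y$ of probabilities $2\alpha$ and $2\beta$. Put $d=2w-\Pr(X\cap Y)$.

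If $d\le0$, pick a pair of edges by Lemma 5.2. If $d>0$, then
$$\Pr(X\setminus Y)=2(\alpha-w)+d,\qquad \Pr(Y\setminus X)=2(\beta-w)+d.$$
*Mark* a part of probability $d$ in each of these two events. On the marked parts and on $X\cap Y$, pick from the classes $P\cap Q$ and $N$. Elsewhere, follow the last three rows of the table.

If a bypass is recorded, we add one edge of the pair. In a marked outcome it is the edge from $N$, and otherwise it is chosen by a fair coin. If no bypass is recorded, we draw a pair from the same distribution and add both edges.

We first check the expectations. Per unit of conditional probability, a pick in an unmarked pair is used $\frac23\cdot\frac12+\frac13=\frac23$ times. This settles the case $d\le0$. If $d>0$, the pick from $P\cap Q$ in a marked pair is used $\frac13$ times, so this class is used
$$\tfrac23(2w-d)+\tfrac13\cdot2d=\tfrac43w$$
times. The classes $P\setminus Q$ and $Q\setminus P$ are used $\frac43(\alpha-w)$ and $\frac43(\beta-w)$ times. The total is $\frac43$, so $N$ is used $\frac43x(N)$ times. Hence $E[W_e]=\frac43x_e$ on $M$.

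Now suppose $|A|\ge2$. We record a bypass of $A$ in two situations.

- One edge was added, and it lies in a different side of $A$ from $\ell$. Their outer ends are connected through $B$, $r$, and the path outside $S$.
- Two edges were added, and exactly one is in $P$. Their outer ends are connected through $B$.

Each kind of pair contributes at least the following amount, per unit of conditional probability, to the probability of such a record.

| Pair | Contribution |
|---|---|
| unmarked, in $X$ | $\frac23\cdot\frac12+\frac13=\frac23$ |
| unmarked, outside $X$ | $\frac23+0=\frac23$ |
| marked, in $X\setminus Y$ | $0+\frac13=\frac13$ |
| marked, in $Y\setminus X$ | $\frac23+\frac13=1$ |

In the second and fourth rows, we use that $\ell\notin L^\circ$ ends in $A''$, while the single added edge ends in $A'$. The two marked parts have equal probability, so the average is at least $\frac23$. The same holds for $B$, and the induction continues.

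At the end, $W$ is connected and each of its edges lies on a cycle. ■

For tours, the remaining case is that of cycle cut points that have a branching triangle and also fail the hypothesis of Theorem 5.1. We do not know whether all such points round within 4/3.
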